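# Identical Dynamics Are Not Enough: Tight Limits for Policy Gradient Methods in Tabular Parallel Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel reinforcement learning (RL), workers with one transition kernel but their own initial distributions and losses learn a common policy through a central controller. The lazily aggregated policy gradient method of Chen, Zhang, Giannakis and Başar reaches an $\epsilon$-stationary point in $O(1/\epsilon)$ rounds, and lets workers with small losses skip most uploads. For tabular policies one might expect much more, because policy iteration converges linearly to a global optimum whenever the workers share either the initial distribution or the loss. We determine what is possible when they share neither. For stationarity measured independently of the parameterization, we show that: i) order $1/\epsilon$ rounds are necessary, even with two workers, two-step episodes and polynomially many states; and ii) the optimal number of uploads is of order $k\Lambda/\epsilon$, where $\Lambda$ is the sum of all loss bounds but the largest, and $k$ counts the workers that cannot be ignored altogether. A method without any trigger attains these bounds, up to constants for episodic tasks and up to a logarithm in general. We also show that it is NP-hard to improve on the global guarantee obtained by serving a single worker.

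## I. Introduction

Large RL tasks are often run on several machines, each interacting with its own copy of a Markov decision process (MDP). A controller broadcasts a policy, the machines evaluate it, and their uploads determine the next policy. When communication is expensive, one wants few rounds and few uploads.

Chen, Zhang, Giannakis and Başar [1] addressed this problem with the Lazily Aggregated Policy Gradient (LAPG) method, which builds on [2]. They proved that it finds an $\epsilon$-stationary point in $O(1/\epsilon)$ rounds, and that it can save a factor of order $M$ in uploads when the loss bounds of the $M$ learners are very unequal. They also suggested that a natural gradient version could converge faster [1, Remark 2].

Their *parallel RL* model has an unusual feature: the workers share the transition kernel, while both the initial distribution and the loss vary. With tabular policies, either variation alone leaves an ordinary MDP. One might therefore expect the slow rate and the lack of a global guarantee to be artifacts of the analysis, or of function approximation. We show that both are intrinsic to the model.

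### A. Our contributions

Let $\bar\ell_1\ge\dots\ge\bar\ell_M>0$ bound the losses of the workers, and define

$$\bar\ell:=\sum_{m\ge1}\bar\ell_m,\qquad \Lambda:=\sum_{m\ge2}\bar\ell_m,\qquad k(x):=\min\Big\{k\ge1:\sum_{m>k}\bar\ell_m\le x\Big\}.\tag{1}$$

For tabular parallel RL, with the stationarity measures of Section II, we prove the following.

i) In the worst case, order $k(C\epsilon)$ workers must *each* upload order $\Lambda/\epsilon$ times, where $C$ depends only on the discount factor. This holds for randomized controllers, arbitrary triggers, and uploads of full occupancy measures and Q-functions with any positive error tolerance. For deterministic polling, it holds with exact uploads.

ii) The bound is attained by optimizing for worker 1, discarding the negligible workers, and polling all the others in every round. Thus lazy aggregation cannot improve the worst-case order.

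iii) The policy that is optimal for worker 1 is within $\Lambda/(1-\gamma)$ of the global optimum. Reducing this error by any fixed fraction is NP-hard for a suitable constant discount factor $\gamma$, for every $M\ge2$ and every list of loss bounds.

### B. Related work

**PG methods.** For a single tabular MDP, policy gradient (PG) methods converge globally [4], and natural PG with increasing stepsizes converges linearly [5]. Softmax PG can be exponentially slow [6], but that bound concerns one algorithm. Our upper bound adapts conservative policy iteration [3] and layerwise policy search [7].

**Distributed RL.** Global convergence with a shared kernel and private rewards is established in [8], [9]. Zeng et al. [10] also allow private initial distributions, and prove global convergence under a condition on occupancy ratios. The negative examples in [10], [11] use different kernels. To our knowledge, no earlier result excludes linear convergence when the kernel is shared.

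**Lower bounds.** Tight bounds for stationarity are known for general smooth functions [12] and their finite sums [13]. The bounds for policy optimization in [14], [15] use general smooth functions or black-box feedback, so they do not apply to tabular MDPs. The bound of [16] concerns a class of federated Q-learning methods. We borrow the idea of revealing a chain one step at a time [12], resisting oracles [17], and the use of a tolerance to hide small correlations [18]. The new ingredient is a tabular chain in which a worker with a tiny loss is needed at every step.

**Computational hardness.** Inapproximability is known for partially observed MDPs [19], and a $7/8$ hardness bound is known for a common policy across different MDPs [20]. Gerlach et al. [21] compare reachability probabilities from two states of one MDP under a memoryless deterministic policy. They prove NP-completeness for equality and approximate equality, and membership in NP for inequality. We obtain the exact approximation threshold with one kernel. Amplifying hardness by repeating a routing gadget is an idea from work on disjoint paths [22].

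**Notation.** We write $[n]:=\{1,\dots,n\}$ and $H:=1/(1-\gamma)$, and set $0/0:=0$.

## II. Parallel Reinforcement Learning

### A. Problem statement

There are $M\ge2$ workers with common finite state and action sets, a common kernel $P$, and a discount factor $\gamma\in(0,1)$. Worker $m$ has initial distribution $\rho_m$ and loss $\ell_m(s,a)\in[0,\bar\ell_m]$. As in [1], the goal is to minimize

$$\mathcal L(\pi):=\sum_{m=1}^M\mathbb E_{s_0\sim\rho_m,\,\pi}\Big[\sum_{t\ge0}\gamma^t\ell_m(s_t,a_t)\Big]$$

over policies $\pi(a|s)$. All such policies are allowed.

A task is *episodic with $T$ layers* if its states consist of a sink and $T$ layers, and every transition from a layer leads to a later layer or to the sink. The sink is absorbing, with one action and no loss.

Let $d_m(s):=\sum_t\gamma^t\,\mathbb P(s_t=s)$ and $Q_m(s,a)$ be the occupancy measure and Q-function of worker $m$ under $\pi$. Define

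$$g(s,a):=\sum_m d_m(s)Q_m(s,a),\qquad \mu(s):=\sum_m\bar\ell_md_m(s),$$

$$\Delta(s):=\sum_a\pi(a|s)g(s,a)-\min_ag(s,a).$$

Here $g$ is the gradient of $\mathcal L$ with respect to the table $\pi$.

The criterion in [1] is $\|\nabla\mathcal L(\theta)\|^2\le\epsilon$. For tabular softmax policies, it is met near every deterministic policy, without any communication. We therefore use its parameterization-free counterparts

$$\mathcal G(\pi):=\sum_s\Delta(s),\qquad\mathcal N(\pi):=\sum_s\frac{\Delta(s)^2}{\mu(s)}.$$

The first is the Frank–Wolfe gap, which is proportional to the optimal policy advantage of [3] when $M=1$. The second plays the role of a squared gradient norm. For $M=1$, it is proportional to the mean squared Bellman residual.

If $\|\nabla\log\pi(a|s;\theta)\|\le G$, as assumed in [1], then

$$\|\nabla\mathcal L(\theta)\|^2\le G^2\mathcal G^2\le G^2H\bar\ell\,\mathcal N.$$

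The first inequality is the policy gradient formula with baseline $\min_ag(s,a)$. The second is Cauchy–Schwarz with $\sum_s\mu(s)=H\bar\ell$.

### B. Policy gradient protocols

The controller knows everything except $P$. In each round it broadcasts a policy, and every worker obtains a *$\tau$-accurate evaluation* $(\hat d_m,\hat Q_m)$ of it, meaning

$$\|\hat d_m-d_m\|_1\le\tau,\qquad\|\hat Q_m-Q_m\|_\infty\le\tau\bar\ell_m .$$

Some workers then upload. An upload may contain all the evaluations that the worker has obtained so far. After the last round, the controller outputs a policy.

In a *polling* protocol, the controller names the uploading workers when it broadcasts. In a *triggered* protocol they may be chosen by any rule, even one that knows $P$, so silence can carry information.

Policy gradients and Fisher matrices under any parameterization are functions of the policy and of $(d_m,Q_m)$. The model thus includes PG, natural PG, policy iteration, and their lazy versions. The tolerance $\tau$ corresponds to the error bound of [1, Lemma 2].

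If all $\rho_m$ agree, then $\sum_mQ_m$ is the Q-function of a single MDP. If all $\ell_m$ agree, one policy is optimal for every worker. In both cases, policy iteration with sufficiently accurate evaluations finds an $\epsilon$-optimal policy in $O(\log(1/\epsilon))$ rounds.

## III. A Hard Family of Parallel RL Tasks

Our instances have two layers, *sources* and *gates*. Sources incur no loss and lead to gates. A gate has the actions *open* and *close*, and both lead to the sink. A worker with even index $m$ loses $\bar\ell_m$ on *close*, and a worker with odd index $m$ loses $\bar\ell_m$ on *open*. Two special gates, $\top$ and $\bot$, offer only *open* and only *close*, respectively.

**Keys and links.** A *key* $\kappa$ is a list of $N$ distributions $\kappa_j$ on $[n]$, called its rows. It is *pure* if every row is a point mass, whose location we call *marked*. Put

$$\chi_\kappa(j,a):=\frac{n\kappa_j(a)-1}{n-1}\in\Big[-\frac1{n-1},\,1\Big].$$

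A *link* $\kappa\to\kappa'$ sends action $a\in[n]$ at source $j\in[N]$ to gate $(j',a')\in[N]\times[n]$ with probability

$$\frac{1+(n-1)\chi_\kappa(j,a)\chi_{\kappa'}(j',a')}{Nn}.\tag{2}$$

These numbers are nonnegative, and each row $j'$ receives total probability $1/N$. For pure keys, a marked action leads to a uniformly random marked gate, and an unmarked action leads to a uniformly random unmarked gate.

**Lanes.** The *mass* of a state is $\sum_m\bar\ell_m\rho_m(s)$. Every even worker owns a *lane*, which has a weight $w>0$, stages $t\in[K]$, and keys $\kappa^X_t,\kappa^Y_t,\kappa^Z_t$. The lane consists of the blocks below. Each worker's initial distribution is uniform within each block.

| Block | States | Mass | Actions |
|---|---|---|---|
| $X$ | $N$ sources | $w$, from the owner only | $(t,a)\in[K]\times[n]$ follows $\kappa^X_t\to\kappa^Y_{t-1}$ or $\kappa^X_t\to\kappa^Y_t$ with probability $1/4$ each, and goes to $F_t$ otherwise |
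| $Z_t$ | $N$ sources | $6w$, from even workers | $a\in[n]$ follows $\kappa^Z_t\to\kappa^Y_t$; *idle* goes to $F_t$, $\top$ or $\bot$ with probability $1/3$ each |
| $Y_t$ | $Nn$ gates | $8\gamma w$, from odd workers | open, close |
| $F_t$ | one gate | $\gamma w$, from odd workers | open, close |

Links into $\kappa^Y_t$ end in $Y_t$. The key $\kappa^X_1$ marks $a=1$ in every row. Its link to $\kappa^Y_0$ means going to $\top$ if $a=1$ and to $\bot$ otherwise. We fix $n:=24\cdot10^4K$.

While $Z_t$ idles, it holds $F_t$ open, which attracts $X$ to stage $t$. Once $X$ plays the marked actions of that stage, the marked gates of $Y_t$ should open. Then $Z_t$ stops idling, keeps those gates open, and lets $F_t$ close, so $X$ moves on. The same small mass $w$ is therefore needed at all $K$ stages.

To make this precise, define the *overlap* of a policy with a key by

$$\omega_\kappa(\pi):=\frac1N\sum_{j,a}h(j,a)\chi_\kappa(j,a).$$

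For $\kappa^X_t$, $h(j,a)$ is the probability of action $(t,a)$ at source $j$ of $X$. For $\kappa^Z_t$, it is the probability of $a$ at source $j$ of $Z_t$. For $\kappa^Y_t$, it is the probability of opening gate $(j,a)$ of $Y_t$. The contribution $\sum_ah(j,a)\chi_\kappa(j,a)$ of each row lies in $[-1,1]$.

**Lemma 1 (no early stationary policy).** *Suppose that the keys are pure. If $\omega_{\kappa^Y_K}(\pi)\le1/2$ in a lane of weight $w$, then the states of that lane contribute more than $10^{-4}\gamma^2w$ to $\mathcal N(\pi)$.*

*Proof:* See Appendix A.

We next limit how fast the keys can be learned. Suppose that the owner of a lane has uploaded in $c$ earlier rounds. Call the keys $\kappa^Y_t,\kappa^Z_t$ with $t\le c$, and $\kappa^X_t$ with $t\le c+1$, *visible*. Call the other keys of the lane *hidden*.

**Lemma 2 (one stage per upload).** *There are truncated evaluations with the following properties.*

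*i) If every hidden key has overlap at most $\zeta$ in absolute value with the broadcast policy, they are $2\zeta$-accurate.*

*ii) The truncated evaluations uploaded in a round depend only on the policies broadcast so far, the past upload times, and the keys visible after that round.*

*Proof:* See Appendix B.

Lemma 1 forces the controller to learn the last key of a lane. By Lemma 2, only uploads by the owner advance it along that lane, even though all workers share the kernel.

## IV. Main Results

We begin with the lower bound.

**Theorem 1 (iteration and communication complexity).** *Let $C:=10^6/\gamma^2$, suppose $\Lambda>C\epsilon$, and put $K:=\lfloor\Lambda/(C\epsilon)\rfloor$. Fix a limit $R$ on the number of rounds, and consider the following event:*

*$(\ast)$ either the output has $\mathcal G\ge\mathcal N>\epsilon$, or at least $k(C\epsilon)/8$ workers each upload in at least $K$ rounds.*

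*a) For every $\tau\in(0,1]$ and every randomized controller, there are a two-layer instance of size $\mathrm{poly}(M,R,\Lambda/\epsilon,1/\tau)$ and unbiased $\tau$-accurate evaluations for which $(\ast)$ has probability at least $0.98$, under every trigger rule.*

*b) For every deterministic polling protocol, there is a two-layer instance of size $\mathrm{poly}(M,R,\Lambda/\epsilon)$ on which $(\ast)$ holds with exact evaluations.*

*Proof:* See Appendix C.

For $M=2$ and fixed $\gamma$, Theorem 1 gives $\Omega(\bar\ell_2/\epsilon)$ rounds. The instances have polynomial size, so it also excludes every round bound that is polylogarithmic in $1/\epsilon$ and the size of the MDP. In particular, natural gradients cannot restore the linear rate that they achieve on a single MDP.

We turn to the upper bound. A *step* consists of a set of states $\mathcal U$, actions $a(s)$ for $s\in\mathcal U$, and a number $\beta\in[0,1]$. It replaces $\pi(\cdot|s)$ by $(1-\beta)\pi(\cdot|s)+\beta\delta_{a(s)}$ on $\mathcal U$. Its *score* is

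$$\Phi:=\beta\sum_{s\in\mathcal U}\Big[\sum_a\pi(a|s)g(s,a)-g(s,a(s))-2H^2\beta\mu(s)\Big].\tag{3}$$

In an episodic task, a *layer step* has $\beta=1$ and $\mathcal U$ equal to one layer. Its score omits the last term of (3).

**Lemma 3 (descent lemma).** *A step of either kind decreases $\mathcal L$ by at least its score.*

*Proof:* See Appendix D.

**Algorithm 1** (warm start and polling)

1. Starting from any policy, run $I$ rounds of policy iteration using only the uploads of worker 1.
2. Broadcast the current policy, and poll workers $1,\dots,k(\epsilon/(2H^3))$.
3. Estimate $g$ and $\mu$ from these uploads alone, and find the step with the largest estimated score.
4. If that score is at most $2\phi/3$, output the current policy. Otherwise take the step and return to line 2.

The general version uses

$$I:=\lceil H\log(H\bar\ell/\epsilon)\rceil,\qquad\phi:=\frac{\epsilon}{16H^2\log(16H^4\bar\ell/\epsilon)}.$$

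The episodic version uses only layer steps, with $I:=T$ and $\phi:=\epsilon/(2T)$.

**Theorem 2 (optimality of polling).** *Let $\epsilon\le\Lambda$ and $\tau\le\phi/(24H^3\bar\ell)$. Algorithm 1 makes at most $k(\epsilon/(2H^3))$ uploads per round. Moreover:*

*a) on every task, the general version outputs a policy with $\mathcal N\le\epsilon$ within $O\big((H^3\Lambda/\epsilon)\log(2H\bar\ell/\epsilon)\big)$ rounds;*

*b) on tasks with $T$ layers, the episodic version outputs a policy with $\mathcal G\le\epsilon$ within $O(TH\Lambda/\epsilon)$ rounds.*

*Proof:* See Appendix E.

Fix $\gamma$ and $T\ge2$. Up to constant factors and a constant rescaling of $\epsilon$, the optimal costs for episodic tasks are thus

$$\Lambda/\epsilon\ \text{ rounds}\qquad\text{and}\qquad k(\epsilon)\,\Lambda/\epsilon\ \text{ uploads}.$$

This holds under either criterion, because $\Delta\le H\mu$ gives $\mathcal N\le H\mathcal G$. For general tasks, it holds under $\mathcal N$ up to one logarithm.

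To see what heterogeneity buys, let $M$ be large and $\epsilon\ll1/M$.

| Loss bounds | Optimal rounds | Optimal uploads |
|---|---|---|
| all equal to $1/M$ | $\Theta(1/\epsilon)$ | $\Theta(M/\epsilon)$ |
| one equal to $1$, the rest $1/M^2$ | $\Theta(1/(M\epsilon))$ | $\Theta(1/\epsilon)$ |
| two equal to $1$, the rest $1/M^2$ | $\Theta(1/\epsilon)$ | $\Theta(M/\epsilon)$ |

The second row is the profile behind the factor-$M$ saving in [1]. A saving of that order persists here, but it comes from the warm start. A second heavy worker removes it. In that case a constant fraction of the light workers must upload as often as the heavy ones need to, up to a constant, although their losses are $M^2$ times smaller.

**Remark 1 (scope).** These results do not contradict [1, Theorem 2], which compares LAPG with PG under the Euclidean criterion. Theorem 1 concerns protocols based on evaluations of broadcast policies. The errors in part a) are unbiased but otherwise adversarial. We make no claim about randomized controllers with exact evaluations.

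Finally, we ask whether stationarity can be upgraded to a global guarantee when $P$ is known. An optimal policy for worker 1 can be computed in polynomial time. It satisfies $\mathcal L\le\min\mathcal L+H\Lambda$, since the other workers contribute between $0$ and $H\Lambda$. This guarantee is the best possible.

**Theorem 3 (global optimality).** *Fix $M\ge2$, rational loss bounds, and $\delta\in(0,1)$. For every rational $\gamma<1$ sufficiently close to $1$, depending only on $M$ and $\delta$, it is NP-hard to distinguish instances with $\min\mathcal L=0$ from instances with $\min\mathcal L\ge(1-\delta)H\Lambda$.*

*Proof:* See Appendix F.

For equal bounds and rewards $\bar\ell_m-\ell_m$, serving the best single worker achieves the approximation ratio $1/M$. Theorem 3 shows that no polynomial-time method achieves a larger constant ratio unless $\mathrm P=\mathrm{NP}$.

## V. Conclusions

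Letting both initial distributions and losses vary changes the complexity of tabular RL, even with identical dynamics. The number of rounds grows from $\log(1/\epsilon)$ to $1/\epsilon$, triggers give no worst-case advantage over polling, and the global guarantee of serving one worker cannot be improved efficiently. We have not optimized the dependence on the horizon. For non-episodic tasks under the criterion $\mathcal G$, our results place the number of rounds between $1/\epsilon$ and $\tilde O(1/\epsilon^2)$, and the exact order remains open.

## Appendix

### A. Proof of Lemma 1

Put $\eta:=1/100$, and suppose that the lane contributes at most $\eta^2\gamma^2w$. We show that $\omega_{\kappa^Y_K}(\pi)>1/2$.

Define the *payoff* of an action at a source as the probability that the next action is *open*. Let $r(s)$ be the best payoff at $s$ minus the mean payoff under $\pi$. A source of mass $w\nu(s)$ has $\mu=w\nu$ and $\Delta=\gamma w\nu r$.

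At a gate $y$, write $\gamma wu(y)$ and $\gamma wv(y)$ for the parts of $\mu(y)$ due to even and odd workers. These equal $g(y,\text{close})$ and $g(y,\text{open})$, respectively. Let $q(y)$ be the probability of the worse action. Since $\gamma\ge\gamma^2$, our supposition gives

$$\sum_s\nu(s)r(s)^2+\sum_y\frac{(u(y)-v(y))^2}{u(y)+v(y)}\,q(y)^2\le\eta^2.\tag{4}$$

We use the following block averages:

- $o_t$, $b_t$ and $f_t$ are the probabilities of opening the marked gates of $Y_t$, its unmarked gates, and $F_t$. We set $o_0:=1$ and $b_0:=0$.
- $x_t$ is the probability in $X$ of the marked action of stage $t$.
- $z_t$ and $i_t$ are the probabilities in $Z_t$ of the marked action and of *idle*.

Then $\omega_{\kappa^Y_t}=o_t-b_t$. In $X$, the marked and unmarked actions of stage $t$ have payoffs

$$\frac{o_{t-1}+o_t}4+\frac{f_t}2\qquad\text{and}\qquad\frac{b_{t-1}+b_t}4+\frac{f_t}2.$$

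In $Z_t$, the marked, unmarked and idle actions have payoffs $o_t$, $b_t$ and $(1+f_t)/3$.

The functions $u$ and $v$ are constant on the marked gates of $Y_t$, and also on its unmarked gates. Jensen's inequality and (4) therefore give four facts.

1. The average of $r$ over $X$, and over each $Z_t$, is at most $\eta$.

2. On the unmarked gates of $Y_t$, the total of $u$ is at most $6.25$, and the total of $v$ is $8(1-1/n)\in[7.25,8]$. Hence $b_t\le4\eta$.

3. At $F_t$ we have $v=1$ and $2i_t\le u\le2i_t+1/2$. Hence $|u-1|\,q(F_t)\le2\eta$.

4. On the marked gates of $Y_t$, the total of $u$ is at least $x_t/4+6z_t$, and the total of $v$ is $8/n$. Since $(u-v)_+^2/(u+v)\ge u-3v$,

$$\sum_t\Big(\frac{x_t}4+6z_t\Big)(1-o_t)^2\le\eta^2+\frac{24K}n=2\eta^2.\tag{5}$$

Call stage $t$ *complete* if $o_t\ge5/6$.

If $t$ is complete, the marked action in $Z_t$ beats every other action by at least $1/6$. Thus $i_t\le6\eta$ by fact 1, so $u(F_t)\le3/4$. Fact 3 gives $f_t\le8\eta$.

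If $t$ is incomplete, (5) gives $z_t\le12\eta^2$. Idling beats the unmarked actions by at least $1/3-4\eta\ge1/4$, so those actions have total probability at most $4\eta$. Thus $i_t\ge3/4$, so $u(F_t)\ge3/2$. Fact 3 gives $f_t\ge1-4\eta$.

Suppose that some stage is incomplete, and let $t$ be the first. Its marked action in $X$ has payoff at least $5/24+1/2-2\eta$. All unmarked actions, and the marked actions of complete stages, have payoff at most $1/2+4\eta$. By (5), the marked actions of incomplete stages have total probability at most $288\eta^2$. The average of $r$ over $X$ is then at least

$$5/24-6\eta-288\eta^2>\eta,$$

which contradicts fact 1. So every stage is complete, and $o_K-b_K\ge5/6-4\eta>1/2$. ∎

### B. Proof of Lemma 2

Consider a link $\kappa\to\kappa'$, and let $h,h'$ be the policy arrays associated with its keys. By (2), the probability of *open* after following the link from $(j,a)$ is

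$$\frac1{Nn}\sum_yh'(y)+\frac{n-1}n\chi_\kappa(j,a)\,\omega_{\kappa'}(\pi).\tag{6}$$

The flow into gate $y$ generated by a uniformly random source is

$$\frac1{Nn}\Big[\frac1N\sum_{j,a}h(j,a)+(n-1)\,\omega_\kappa(\pi)\chi_{\kappa'}(y)\Big].\tag{7}$$

Apart from the fixed key $\kappa^X_1$, keys enter $Q_m(s,a)/\bar\ell_m$ only through terms (6), and enter $d_m$ only through terms (7). In each case, the coefficients do not depend on the keys and have total absolute value at most one. A term (7) occurs in $d_m$ only if $\rho_m$ is positive on the source block of the link.

Define the truncated evaluation by replacing every overlap with a hidden key by zero. This changes (6) by at most $\zeta$. It changes (7) by at most $2\zeta$ in $\ell_1$-norm, because $\sum_y|\chi_{\kappa'}(y)|\le2N$. This proves i).

Now consider a lane whose owner has uploaded $c$ times. A surviving overlap in (6) has $\kappa'=\kappa^Y_t$ with $t\le c$. Then $\kappa$ is one of $\kappa^Z_t,\kappa^X_t,\kappa^X_{t+1}$, and all of these are visible.

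A surviving overlap in (7) has $\kappa$ visible. Then $\kappa'$ is visible too, except on the link $\kappa^X_{c+1}\to\kappa^Y_{c+1}$. That term occurs only in the owner's evaluation, and $\kappa^Y_{c+1}$ becomes visible as soon as the owner uploads. This proves ii). ∎

### C. Proof of Theorem 1

**Choice of weights.** Put $W:=C\epsilon/24$ and $k:=k(C\epsilon)$. Since $\Lambda>C\epsilon$, we have $k\ge2$ and $\sum_{m\ge k}\bar\ell_m>24W$. The numbers $\tilde\ell_m:=\min\{\bar\ell_m,\bar\ell_k\}$ are nonincreasing, so

$$U:=\sum_{m\text{ even}}\tilde\ell_m\ge\frac12\sum_{m\ge2}\tilde\ell_m\ge\max\Big\{12W,\ \frac{(k-1)\bar\ell_k}2\Big\}.$$

Give the lane of each even worker $m$ the weight $w_m:=W\tilde\ell_m/U$. These weights sum to $W$, and satisfy $w_m\le\bar\ell_m/2$ and $w_m\le4W/k$.

We check that the required masses can be realized. The even loss bounds sum to at least $\Lambda/2$, and so do the odd ones. Each even worker spends at most half of its initial probability on its own block $X$. The blocks $Z_t$ need total mass $6KW\le\Lambda/4$, which the other halves can supply. The gates need total mass $9\gamma KW\le\Lambda/2$, which the odd workers can supply. All remaining probability goes to the sink. Neither $\rho_m$ nor $\ell_m$ depends on the keys.

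**A sufficient condition.** Suppose that fewer than $k/8$ workers upload in at least $K$ rounds. Their lanes have total weight less than $W/2$. In every other lane, $\kappa^Y_K$ is still hidden at the end. If the keys are pure and the output has overlap at most $1/2$ with every hidden key, Lemma 1 gives

$$\mathcal N>10^{-4}\gamma^2W/2>2\epsilon.\tag{8}$$

Each trajectory incurs at most one loss, so $\Delta\le\mu$, and hence $\mathcal G\ge\mathcal N$.

**Part a).** Put $p:=1/(100MR)$ and $\zeta:=p\tau/2$. Choose the marks of all keys other than the $\kappa^X_1$ independently and uniformly.

Fix the random bits of the controller and a *schedule*, that is, a subset of $[R]\times[M]$ specifying who uploads when. Consider the virtual run that uses this schedule and truncated evaluations. The schedule determines which keys are visible at each time. By Lemma 2 and induction, each broadcast policy, and the output, is a function of the keys then visible.

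Conditionally on the visible keys, its overlap with a hidden key is an average of $N$ independent centered variables in $[-1,1]$. Apply Hoeffding's inequality and take a union bound over schedules, policies and keys. The probability that any such overlap, in any virtual run, exceeds $\zeta$ in absolute value is at most

$$2^{MR}(R+1)\cdot3KM\cdot2e^{-N\zeta^2/2}.$$

This is at most $1/100$ for some $N=\mathrm{poly}(M,R,K,1/\tau)$. By averaging, we can fix the keys so that, with probability at least $0.99$ over the controller's bits, all these overlaps are at most $\zeta$ in absolute value.

We now define the actual evaluations. Let $E$ be an exact evaluation and $\tilde E$ its truncation. If $\tilde E$ is not $p\tau$-accurate, return $E$. Otherwise return $\tilde E$ with probability $1-p$, and return $E+\frac{1-p}p(E-\tilde E)$ with probability $p$. This answer is always $\tau$-accurate, and its conditional mean is $E$.

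With probability at least $0.99$, the outcome of probability $p$ never occurs. When both good events hold, Lemma 2 and induction show that the actual run equals the virtual run of the schedule that the trigger produces. Since $\zeta\le1/2$, (8) yields $(\ast)$.

**Part b).** We choose the keys during the run, and always answer with truncated evaluations. When a poll is about to make a key visible, choose that key to be a vertex of the polytope

$$\{\kappa:\ \omega_\kappa(\pi)=0\text{ for every policy }\pi\text{ broadcast so far}\}.$$

The polytope is nonempty, since it contains the key with uniform rows. By Lemma 2, the answers require only keys that have been chosen. At the end, choose the remaining keys in the same way, also requiring zero overlap with the output.

Every key has zero overlap with all policies broadcast while it was hidden. All the answers were therefore exact for the resulting instance.

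Each polytope is defined by nonnegativity and at most $N+R+1$ equations. A vertex thus has at most $N+R+1$ nonzero entries, so at most $R+1$ of its rows are not point masses. Replace those rows by point masses to obtain a pure instance, and put $\xi:=K(R+1)/N$. Overlaps change by at most $2\xi$. If $\xi\le1/4$ and fewer than $k/8$ workers upload in at least $K$ rounds, the output satisfies (8) in the pure instance.

It remains to compare the two instances at the output policy. The total mass of the sources is at most $7KW\le\Lambda$, and at most a fraction $\xi$ of it lies on sources with an altered row. At every other source, (2) shows that each transition distribution changes by at most $2\xi$ in $\ell_1$-norm.

Hence $\mu$ changes by at most $4\xi\Lambda$ in $\ell_1$-norm. In the norm $\sum_s\max_a|\cdot|$, the gradient $g$ changes by at most $4\xi\Lambda$ on gates and $3\xi\Lambda$ on sources. So $\Delta$ changes by at most $14\xi\Lambda$ in $\ell_1$-norm.

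On the cone $0\le\Delta\le\mu$, the partial derivatives of $\Delta^2/\mu$ in $\Delta$ and $\mu$ are bounded in absolute value by $2$ and $1$. Thus $\mathcal N$ changes by at most $32\xi\Lambda$. Taking $N:=\lceil32K(R+1)\Lambda/\epsilon\rceil$ ensures $\xi\le1/4$ and gives $\mathcal N>\epsilon$ in the original instance. ∎

### D. Proof of Lemma 3

Let $\pi'$ be the new policy, with occupancy measures $d'_m$. The performance difference identity [3] states that

$$\mathcal L(\pi')-\mathcal L(\pi)=\sum_m\sum_{s\in\mathcal U}d'_m(s)\sum_a\big(\pi'(a|s)-\pi(a|s)\big)Q_m(s,a).$$

For a layer step, $d'_m=d_m$ on $\mathcal U$, and the claim follows.

For a general step, the innermost sum has absolute value at most $\beta H\bar\ell_m$. Viewing occupancies as row vectors, we have

$$d'_m-d_m=\gamma d_m(P^{\pi'}-P^\pi)(\mathrm{Id}-\gamma P^{\pi'})^{-1},$$

so $\|d'_m-d_m\|_1\le2\beta Hd_m(\mathcal U)$. Replacing $d'_m$ by $d_m$ therefore costs at most $2H^2\beta^2\mu(\mathcal U)$, which is the penalty in (3). ∎

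### E. Proof of Theorem 2

**Discarded workers.** Split the workers into the polled group and the rest. The quantity $\mu$ is additive over the two groups, and $\Delta$ is subadditive. By Cauchy–Schwarz, $\Delta^2/\mu$ is subadditive too.

The discarded group has $\Delta\le H\mu$ and $\sum_s\mu(s)\le\epsilon/(2H^2)$. It therefore adds at most $\epsilon/2$ to $\mathcal N$ or to $\mathcal G$. From now on, all quantities refer to the polled group, for which accuracy $\epsilon/2$ suffices.

**Warm start.** Let $V,V'$ be successive value functions of worker 1, let $V^*$ be its optimal value function, and put $e:=2\tau\bar\ell_1$. Write $\mathcal B$ and $\mathcal B'$ for the optimal Bellman operator and the Bellman operator of the new policy. Greediness gives $\mathcal B'V\le\mathcal BV+e\le V+e$, and hence $V'\le V+eH$. It follows that

$$V'=\mathcal B'V'\le\mathcal B'V+\gamma eH\le\mathcal BV+eH.$$

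So $(V'-V^*)(s)$ is at most $eH$ plus $\gamma$ times the largest value of $V-V^*$ at a successor of $s$.

After $I$ rounds, the error is at most $\gamma^IH\bar\ell_1+eH^2$ in general. In the episodic case it is at most $eH^2$, by induction from the last layer. Both bounds are at most $2\epsilon$. The warm start thus has $\mathcal L-\min\mathcal L\le2\epsilon+H\Lambda\le3H\Lambda$.

**Number of rounds.** The estimates satisfy $\sum_s\max_a|\hat g-g|\le3H\tau\bar\ell$ and $\|\hat\mu-\mu\|_1\le\tau\bar\ell$. Every score is therefore estimated within $8H^2\tau\bar\ell\le\phi/3$.

By Lemma 3, each step taken decreases $\mathcal L$ by at least $\phi/3$. The algorithm stops within $I+1+9H\Lambda/\phi$ rounds, which gives the stated bounds. At termination, every true score is at most $\phi$.

**Accuracy.** In the episodic version, every layer has $\sum_s\Delta(s)\le\phi$. Hence $\mathcal G\le T\phi=\epsilon/2$.

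In the general version, put $\psi(\beta):=\sum_s(\Delta(s)-2H^2\beta\mu(s))_+$. The best score for a given $\beta$ is $\beta\psi(\beta)$, so $\psi(\beta)\le\phi/\beta$. We also have $\psi\le\mathcal G\le H^2\bar\ell$. Using $\Delta\le H\mu$, and splitting the integral at $\beta_0:=\epsilon/(16H^4\bar\ell)$, we get

$$\frac{\mathcal N}{4H^2}=\int_0^1\psi(\beta)\,d\beta\le\beta_0H^2\bar\ell+\phi\log\frac1{\beta_0}=\frac{\epsilon}{8H^2}.$$

Thus $\mathcal N\le\epsilon/2$. ∎

### F. Proof of Theorem 3

For formulas with three literals per clause, it is NP-hard to distinguish satisfiable ones from those in which every assignment violates at least $1/9$ of the clauses [23]. Fix such a formula.

**Construction.** The MDP has $J$ stages between the states $(r,m)$, where $0\le r\le J$ and $m\in[M]$. For every pair $i<j$, each stage contains a gadget with one state for each clause, variable and literal.

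From $(r,m)$ with $r<J$, the process draws $m'\ne m$ uniformly and enters the gadget of $\{m,m'\}$. If $m<m'$, it enters at a uniformly random clause. Otherwise it enters at the variable in a uniformly random position of a uniformly random clause.

At a clause, the action selects one of its three literals. At a variable, the action selects one of its two literals. The process moves to the selected literal, where the action chooses between the exits $(r+1,i)$ and $(r+1,j)$.

The states $(J,m)$ are absorbing. Worker $m$ starts at $(0,m)$, and loses $\bar\ell_m$ per step at each state $(J,m')$ with $m'\ne m$. There are no other losses.

**Satisfiable formulas.** Fix a satisfying assignment. Let clauses select true literals, and let variables select false literals. Route true literals to exit $i$ and false literals to exit $j$. Every worker keeps its index, so $\mathcal L=0$.

**Far from satisfiable formulas.** Fix a policy and a gadget. Let $p$ and $q$ be the probabilities of exit $i$ after entering through a clause and through a variable, respectively. We claim that

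$$|p-q|\le1-1/27.\tag{9}$$

The difference $p-q$ is affine in the action distribution of each state, so it suffices to consider deterministic policies. Let $O$ be the set of literals routed to exit $i$. Make a literal true if it belongs to $O$ and its negation does not, and assign the other variables arbitrarily.

A violated clause either has no literal in $O$, or contains a variable with both literals in $O$. The fractions of clauses of these two kinds are at most $1-p$ and $3q$. Thus

$$1/9\le1-p+3q\le3(1-p+q).$$

Exchanging the two exits gives the other half of (9).

By (9), any two rows of a stage's $M\times M$ transition matrix have common mass at least $1/(27(M-1))$. Each stage therefore contracts total variation distance by the factor $1-1/(27(M-1))$. Choose $J=O(M\log(2/\delta))$ so that the distributions $\nu_m$ of the workers' final indices are pairwise within $\delta/2$. Then

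$$\sum_m\bar\ell_m\nu_m(m)\le\sum_m\bar\ell_m\nu_1(m)+\frac\delta2\Lambda\le\bar\ell_1+\frac\delta2\Lambda.$$

Absorption takes exactly $3J$ steps, so $\mathcal L\ge\gamma^{3J}H(1-\delta/2)\Lambda$. This is at least $(1-\delta)H\Lambda$ whenever $\gamma^{3J}\ge1-\delta/2$. ∎
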